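# Transfer of Tail Information through Narrow Observation Windows in Nonparametric Location-Scale Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y=m(X)+\sigma(X)\varepsilon$, where $\varepsilon$ is independent of the $d$-dimensional covariate $X$, and $m$, $\sigma$ and the law of $\varepsilon$ are unknown. Suppose that $Y$ is observed exactly only inside a window of width $w$, and is censored or truncated outside it. Assume that $m$, $\sigma$ and the position of the window have smoothness $\beta\ge1$. Assume also that the error density is positive, sufficiently smooth and, under truncation, satisfies a curvature condition.

We show that all conditional survival curves then solve one differential equation, which can be learned inside the windows and integrated beyond them. We use it to estimate the conditional mean and other L-functionals, restricted to a compact range of errors swept by the windows. For all $w$ below a constant, the minimax uniform rate is $(\log N_1/N_1)^{\beta/(2\beta+d)}+N_2^{-1/2}$. Here $(N_1,N_2)$ equals $(nw,nw^3)$ under double censoring, $(nw^3,nw^5)$ under delayed entry with right censoring, and $(nw^4,nw^6)$ under double truncation. Consistent estimation is possible if and only if $N_2\to\infty$. When the second term dominates, the estimator is asymptotically normal, with a variance that can be made arbitrarily close to a local minimax lower bound. We also give conditions for identification of the untruncated conditional mean.

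KEY WORDS: Censoring; Delayed entry; Differential invariant; Double truncation; Minimax rate; Nonparametric regression.

## 1 Introduction

Let a response $Y$ and a $d$-dimensional covariate $X$ be related by

$$Y=m(X)+\sigma(X)\varepsilon, \tag{1.1}$$

where $\varepsilon$ is independent of $X$, and $m$, $\sigma>0$ and the law of $\varepsilon$ are unknown. When $Y$ is right censored, this model allows one to learn the tail of $\varepsilon$ where censoring is light and to use it where censoring is heavy. The idea is due to Van Keilegom and Akritas (1999). Heuchenne and Van Keilegom (2005) used it to estimate truncated versions of the conditional mean and of other L-functionals. They first align the conditional distributions, by means of a range of quantiles that must be estimable at every covariate value, and then pool the residuals. Their work raises the question of how little of each conditional distribution one really needs to see.

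To study this question, we let $Y$ be observed exactly only in a window $(a(X),a(X)+w)$. The function $a$ is known, and $w=w_n$ may tend to zero. We consider three schemes, indexed by $k=2+{}$the number of truncated ends.

* $k=2$, *double censoring.* Outside the window, one records only the side on which $Y$ falls, as with an instrument of limited range.
* $k=3$, *delayed entry with right censoring.* Only units with $Y>a(X)$ are sampled, and they are followed for a time $w$. An example is the observation of many birth cohorts over one short calendar period.
* $k=4$, *double truncation.* Only units inside the window are sampled. In quasar surveys, for instance, the window for luminosity moves with redshift (Efron and Petrosian, 1999).

For small $w$, no quantile is visible at all covariate values, and no covariate value reveals more than a fraction $O(w)$ of its distribution. Nevertheless, the transfer of information still works.

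Suppose that $m$, $\sigma$ and $a$ have smoothness $\beta\ge1$, that the error density is sufficiently smooth and nondegenerate, and that $w$ is below a constant. Restrict $\varepsilon$ to a compact interval inside the range swept by the standardized windows. We prove that the minimax uniform rate for the corresponding conditional mean, from $n$ sampled units, is

$$\delta_n+\gamma_n,\qquad \delta_n=\Big(\frac{\log N_1}{N_1}\Big)^{\beta/(2\beta+d)},\qquad \gamma_n=N_2^{-1/2}, \tag{1.2}$$

with the following effective sample sizes.

| Scheme | $N_1$ | $N_2$ |
|---|---|---|
| $k=2$ | $nw$ | $nw^3$ |
| $k=3$ | $nw^3$ | $nw^5$ |
| $k=4$ | $nw^4$ | $nw^6$ |

If $N_2\not\to\infty$, no estimator is consistent. Thus the shortest useful follow-up under delayed entry is of order $n^{-1/5}$, whatever the dimension $d$. The term $\delta_n$ would be present even if the error law were known, and $\gamma_n$ is the price of assembling that law from fragments. For fixed $w$, (1.2) is the complete-data rate of Stone (1982).

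Several earlier papers are related. Linton et al. (2011) treat general patterns of censoring and truncation, and exploit a common error law in a multiplicative model. Their procedure starts from a completely nonparametric estimator, whose theory requires units at risk over the whole relevant range at each $x$. Censoring or truncation at one fixed point is studied by Lewbel and Linton (2002) and Chen (2010), and in location-scale models by Chen, Dahl and Khan (2005) and Chen et al. (2018). Efron and Petrosian (1999) and Ying et al. (2020) treat double truncation with a parametric location shift. To our knowledge, neither the dependence of the optimal rate on $w$ nor the resulting thresholds have been obtained before.

Our method uses three known ideas. Lewbel and Linton (2002) regress one local characteristic of the data on another and integrate the result. The description of a curve by a relation between two differential invariants goes back to Cartan; see the signature curves of Calabi et al. (1998). Dawson and Müller (2018) use autonomous differential equations to join short pieces of longitudinal trajectories. The main difficulty here is to obtain a sharp rate for all widths. The position of a window may be uncertain by much more than its width, while approximations of order $w$ may be far too crude.

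Section 2 derives the differential equation and defines the estimator. The results are stated in Section 3 and illustrated in Section 4. The assumptions and proofs are collected in the Appendix.

## 2 Notations and description of the method

Replacing $Y$ by $Y-a(X)$, we take the window to be $(0,w)$. Let $S$ and $f$ be the survival function and density of $\varepsilon$. Put $u=-m/\sigma$ and $\rho=1/\sigma$, so that in the population

$$P(Y>t\mid X=x)=S(u(x)+\rho(x)t).$$

No normalization of $\varepsilon$ is needed. We observe $n$ independent sampled copies of $(X,Z,\Delta)$, where $Z=\min\{\max(Y,0),w\}$ and $\Delta=1\{0<Z<w\}$. Among sampled units, $X$ has an unknown density $f_X$ with support $R_X$.

Let $c_w=1$ for $k=2,3$ and $c_w=w$ for $k=4$. The number of exact observations is of order $N=nw/c_w$, and

$$N_1=Nw^{2k-4},\qquad N_2=Nw^{2k-2}.$$

Like Heuchenne and Van Keilegom (2005), we obtain rates for a truncated functional. Choose $x_0,x_1\in R_X$ with $T_0=u(x_0)<T_1=u(x_1)$. Let $Q^T(\cdot|x)$ be the population quantile function of $Y$ given $X=x$ and $T_0\le\varepsilon\le T_1$. For a probability measure $J$ on $(0,1)$, define

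$$m^T(x)=\int Q^T(s|x)\,dJ(s),\qquad R^T=\{x\in R_X:T_0\le u(x)\le T_1\}. \tag{2.1}$$

Lebesgue measure gives the mean, and a point mass gives a quantile. The interval $[T_0,T_1]$ does not shrink with $w$.

For sampled units and $0\le t<w$, put $H(t|x)=c_wP(Z>t|X=x)$. Then

$$H(t|x)=\alpha_1(x)S(u(x)+\rho(x)t)+\alpha_0(x), \tag{2.2}$$

and we use this formula to define $H$ for all $t$. The pair $(\alpha_1,\alpha_0)$ is *admissible*, by which we mean that $\alpha_1>0$, that $\alpha_0=0$ if $k\le3$, and that $\alpha_1=1$ if $k=2$.

For a function $G$, write $[G]=(G,G',\dots,G^{(k-1)})$, and let $z(t|x)=[H(\cdot|x)](t)$. Define two functions $I$ and $V$ of $z=(z_0,\dots,z_{k-1})$ on an open set $\Omega$ as follows, where $y_1=z_2/z_1$ and $y_2=z_3/z_1-y_1^2$.

| $k$ | $\Omega$ | $V(z)$ | $I(z)$ |
|---|---|---|---|
| 2 | $z_1<0$ | $-z_1$ | $z_0$ |
| 3 | $z_1<0<z_0$ | $-z_1/z_0$ | $z_0z_2/z_1^2$ |
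| 4 | $z_1<0,\ V>0$ | $\{(y_1^4+y_2^2)^{1/2}-y_2\}^{1/2}$ | $y_1/V$ |

Also put $B=|z_1|V^{k-1}$, $\omega=B^2/|z_1|$, $\iota=I([S])$ and $\nu=V([S])$. Substitution in (2.2) gives, with $e=u(x)+\rho(x)t$ and $z=z(t|x)$,

$$I(z)=\iota(e),\qquad V(z)=\rho(x)\nu(e),\qquad \frac{H^{(k)}(t|x)}{B(z)}=\frac{S^{(k)}(e)}{B([S](e))}. \tag{2.3}$$

Suppose that $\iota'$ does not vanish, and define $\Phi$ by $\Phi\circ\iota=S^{(k)}/B([S])$. Then, for every $x$,

$$H^{(k)}=B([H])\,\Phi\big(I([H])\big). \tag{2.4}$$

The only unknown in this equation is the univariate function $\Phi$, which does not depend on $x$.

For $k=2$ we have $\iota=S$, so the condition $\iota'\ne0$ just says that $f>0$. Put $\lambda=f/S$ for $k=3$ and $\lambda=f'/f$ for $k=4$. In both cases the condition reads $2\lambda'^2\ne\lambda\lambda''$.

We estimate initial values locally, estimate $\Phi$ from all covariate values, and solve (2.4). The construction uses the constants $\beta,p,M$ of the assumptions, a ball $\mathcal C$ in $C^p(\mathbb R)$, and smooth extensions of $I,B,\omega$ to $\mathbb R^k$. These are specified in the Appendix.

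Let $K$ be the density on $[0,1]$ proportional to $s^{k-1}(1-s)^{k-1}$, and let $K_v=v^{-1}K(\cdot/v)$. Put

$$b=\delta_n^{1/p},\qquad L=\lceil w/b\rceil,\qquad v=w/L,\qquad \tau=1/(8M^2).$$

Fix $\pi\in(0,1)$. Steps 1 and 2 use the first $\lfloor\pi n\rfloor$ observations, and Step 3 uses the others. Minimizations are carried out to within $\delta_n$ over a countable dense subset of $\mathcal C$. Undefined quantities are set to zero.

*Step 1: local values.* By partial integration, $\bar z(x)=\int K_w(t)z(t|x)\,dt$ is the regression on $X$ of the observable vector $\zeta$ given by

$$\zeta_0=c_w\int_0^ZK_w(t)\,dt,\qquad \zeta_j=c_w(-1)^jK_w^{(j-1)}(Z)\Delta\quad(1\le j<k).$$

Partition $R_X$ into equal cubes with side of order $\delta_n^{1/\beta}$. On each cube, let $\hat\zeta$ be the least squares polynomial fit of degree $\lceil\beta\rceil-1$.

*Step 2: a pilot equation.* For $\Psi\in\mathcal C$, let $H_\Psi(\cdot|x)$ solve (2.4) with $\Psi$ in place of $\Phi$, subject to $\int K_w[H_\Psi]=\hat\zeta(x)$. For $0\le l<L$, define

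$$\xi_{il}=c_w(-1)^kK_v^{(k-1)}(Z_i-lv)\Delta_i,\qquad r_{il}(\Psi)=\xi_{il}-\int K_v(t-lv)H_\Psi^{(k)}(t|X_i)\,dt.$$

Partition $R_X$ into equal cubes $D$ with side of order $b$. Let $\tilde\Phi$ minimize

$$\max_{D,l}\big|\operatorname{ave}_{X_i\in D}r_{il}(\Psi)\big|, \tag{2.5}$$

and put $\tilde z(x)=[H_{\tilde\Phi}(\cdot|x)](0)$.

*Step 3: a correction.* Let $\hat{\mathcal I}_0$ be the interval between $I(\tilde z(x_0))$ and $I(\tilde z(x_1))$, and let $\hat{\mathcal I}$ be its $\tau$-neighborhood. Cut $\hat{\mathcal I}$ into equal bins with length of order $b^{d+2}$. Write $\tilde z_i=\tilde z(X_i)$. Let $\psi$ be the step function whose value on a bin $A$ is

$$\frac{\sum_{I(\tilde z_i)\in A}\omega(\tilde z_i)\,r_{i0}(\tilde\Phi)/B(\tilde z_i)}{\sum_{I(\tilde z_i)\in A}\omega(\tilde z_i)}. \tag{2.6}$$

Let $\|\phi\|_-$ be the supremum of $|\int_A\phi|$ over all intervals $A\subset\hat{\mathcal I}$. Choose $\hat\Phi\in\mathcal C$ to minimize $\|\Psi-\tilde\Phi-\psi\|_-$.

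*Step 4: integration.* Let $\hat H(\cdot|x)$ solve (2.4) with $\hat\Phi$, starting from $\tilde z(x)$ at $t=0$. Follow it in both directions as long as $I([\hat H])$ stays within $\tau/2$ of $\hat{\mathcal I}_0$. On this time interval, choose $\hat t_0,\hat t_1$ and $\hat Q(s|x)$ such that

$$I([\hat H](\hat t_j))=I(\tilde z(x_j)),\qquad \hat H(\hat Q(s|x))=(1-s)\hat H(\hat t_0)+s\hat H(\hat t_1). \tag{2.7}$$

The estimator is $\hat m^T(x)=\int\hat Q(s|x)\,dJ(s)$.

## 3 Asymptotic results

We begin with identification, which requires no differentiability. Let $W_x=(u(x),u(x)+\rho(x)w)$ and $U=\bigcup_xW_x$. Put $\mathcal V_2=\{0\}$, $\mathcal V_3=\operatorname{span}\{S\}$ and $\mathcal V_4=\operatorname{span}\{S,1\}$. Call $W_x$ *degenerate* if

$$(c_0+c_1e)\,dS(e)=G(e)\,de\quad\text{on }W_x \tag{3.1}$$

for some $(c_0,c_1)\ne(0,0)$ and some $G\in\mathcal V_k$. For $k=2$ and continuous $S$, this means that $W_x$ has probability zero. For $k=3$ the nontrivial solutions are of generalized Pareto form. For $k=4$ they have exponential or power densities.

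**Theorem 3.1** *Fix $w>0$ and let $R_X$ be connected. Suppose that two models with continuous $(S,u,\rho)$ and $(\tilde S,\tilde u,\tilde\rho)$ give the same law of $Z$ given $X=x$ for every $x$, and that no $W_x$ is degenerate. Then there are an increasing affine map $\ell$ and an admissible pair such that*

$$\tilde u(x)+\tilde\rho(x)t=\ell(u(x)+\rho(x)t)\ \text{ for all }x,t,\qquad \tilde S\circ\ell=\alpha_1S+\alpha_0\ \text{ on }U.$$

*If the union of the windows has probability one in each model, the two models have the same conditional distributions of $Y$.*

The remaining results concern the class $\Theta(M)$ defined by (A1)–(A4) in the Appendix. These assumptions require a design density bounded above and below on a cube, and $\beta$-smooth $u,\rho$ with $\beta\ge1$. They also require a sufficiently smooth $S$ with $f,\nu,|\iota'|$ bounded below, and an interval $[T_0,T_1]$ inside the range of $u$. Below, $w_0>0$ depends only on $k,d,\beta,p,M$, and $w=w_n$ is any sequence in $(0,w_0]$.

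**Theorem 3.2** *If $N_2\to\infty$, then, uniformly over $\Theta(M)$ and over $J$,*

$$\sup_{x\in R^T}|\hat m^T(x)-m^T(x)|=O_P(\delta_n+\gamma_n).$$

**Theorem 3.3** *Fix $J$, and suppose that $\Theta(M)$ is not empty.*

*(i) If $N_2\to\infty$, there is a $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\tilde m}\ \sup_{\Theta(2M)}P\Big(\sup_{x\in R^T}|\tilde m(x)-m^T(x)|\ge c(\delta_n+\gamma_n)\Big)>0,$$

*where the infimum is over all estimators.*

*(ii) If $N_2\not\to\infty$, then for every model in $\Theta(M)$ there is a fixed model in $\Theta(2M)$ such that no estimator of $m^T(x_0)$ is consistent under both.*

Theorem 3.2 also applies with $2M$ in place of $M$, after decreasing $w_0$. Hence (1.2) is the minimax rate over $\Theta(2M)$.

For the last result, put

$$\kappa_k=\int_0^1(K^{(k-1)})^2,\qquad s^2(x)=\kappa_k\int\frac{\Gamma_x(y)^2}{q(y)}\,dy.$$

The constant $\kappa_k$ equals $12$, $720$ and $100800$ for $k=2,3,4$. The function $\Gamma_x$ is the derivative of $m^T(x)$ with respect to $\Phi$, and $q$ is a weighted density of the window positions. Both are defined in the Appendix.

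**Theorem 3.4** *Fix $J$, a model in $\Theta(M)$ and $x\in R^T$. Suppose that $N_2\to\infty$ and $\delta_n=o(\gamma_n)$. Then*

$$N_2^{1/2}\{\hat m^T(x)-m^T(x)\}\xrightarrow{d}\mathcal N\big(0,\ s^2(x)/(1-\pi)\big).$$

*Moreover, let $\Theta_n(r)$ consist of the models in $\Theta(2M)$ whose $(S,u,\rho)$ is within $r\gamma_n$ of the given one in supremum norm. Then*

$$\lim_{r\to\infty}\ \liminf_{n\to\infty}\ \inf_{\tilde m}\ \sup_{\Theta_n(r)}N_2\,E\{\tilde m-m^T(x)\}^2\ge s^2(x).$$

**Remark 3.5** Neither condition on the windows in Theorem 3.1 can be omitted. If $P(\varepsilon\in U)<1$, the mass outside $U$ can be moved outwards. This changes the mean but not the data. If $k\ge3$ and $S$ is exponential near the closure of $W_x$, then $u$ can be changed near $x$ without changing the data. Efron and Petrosian (1999) already noted this effect of memorylessness.

**Remark 3.6** The truncation in (2.1) can be removed if only consistency is wanted. Let $R_X=\mathbb R^d$ and $E|\varepsilon|<\infty$. Suppose that the assumptions hold on each of a sequence of cubes increasing to $\mathbb R^d$, with known constants and reference points, and that $T_0\to-\infty$ and $T_1\to\infty$ along the sequence. Let $w_n\to0$ and $N_2\to\infty$. Theorem 3.2 applies on each cube, and $m^T(x)\to E(Y|X=x)$ along the sequence. Moving through the cubes slowly enough therefore gives a consistent estimator of $E(Y|X=x)$. We claim no rate for it.

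**Remark 3.7** The estimator is designed to establish the optimal rates. It depends on $\beta,p,M$, and we have not studied its finite sample behavior. Theorems 3.2–3.4 do not cover rough error densities, zeros of $\iota'$, or additional random censoring inside the window.

## 4 Examples

The normal, logistic and extreme value laws satisfy (A3) on every compact interval, for large enough $M$, in all three schemes. The last of these, with $S(e)=\exp\{-\exp(e)\}$, has the Gompertz hazard. For $k=2$ there is nothing to check. For $k=3$, the reciprocal hazards are

$$\int_0^\infty \exp(-es-s^2/2)\,ds,\qquad 1+\exp(-e),\qquad \exp(-e),$$

and each has a positive second derivative. For $k=4$, the function $\lambda$ equals $-e$, $-\tanh(e/2)$ and $1-\exp(e)$. Thus $\lambda'<0$, which gives $\nu>0$. The values of $2\lambda'^2-\lambda\lambda''$ are $2$, $\frac12\cosh^{-2}(e/2)$ and $\exp(2e)+\exp(e)$.

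Next take $d=1$, $\beta=2$ and $w\asymp n^{-a}$ with $w\le w_0$. Under (A1)–(A4), the minimax rates are as follows, up to the logarithm in $\delta_n$.

| $k$ | Local term dominates | Transfer term dominates | No consistent estimator |
|---|---|---|---|
| 2 | $n^{-2(1-a)/5}$ for $a\le1/11$ | $n^{-(1-3a)/2}$ for $1/11<a<1/3$ | $a\ge1/3$ |
| 3 | $n^{-2(1-3a)/5}$ for $a\le1/13$ | $n^{-(1-5a)/2}$ for $1/13<a<1/5$ | $a\ge1/5$ |
| 4 | $n^{-2(1-4a)/5}$ for $a\le1/14$ | $n^{-(1-6a)/2}$ for $1/14<a<1/6$ | $a\ge1/6$ |

Finally, consider the mean under double censoring. Equation (2.4) becomes $H''=H'^2\Phi(H)$. With $y_x=S(u(x))$, the inverse function $t(y)$ of $H$ satisfies $t'(y)=t'(y_x)\exp(-\int_{y_x}^y\Phi)$. Its derivative with respect to $\Phi$ in the direction $\phi$ is

$$-\int_{y_x}^y\{t(y)-t(r)\}\phi(r)\,dr.$$

If $u(X)$ has a density $f_u$, it follows that

$$s^2(x)=12\,\sigma^2(x)\int_{T_0}^{T_1}\frac{\Pi_x(e)^2}{f(e)\,f_u(e)\,E\{\sigma^{-3}(X)\mid u(X)=e\}}\,de.$$

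Here $\Pi_x(e)$ is the mean, given $T_0\le\varepsilon\le T_1$, of $(\varepsilon-e)_+$ when $e>u(x)$ and of $(e-\varepsilon)_+$ when $e<u(x)$.

## Appendix : Proofs of main results

Fix $\beta\ge1$, $M\ge1$ and an integer $p\ge2\beta(k+1)+d$. The class $\Theta(M)$ consists of all $(S,u,\rho,f_X)$ satisfying the following conditions.

(A1) $R_X=[0,1]^d$ and $1/M\le f_X\le M$.

(A2) The Hölder norms of order $\beta$ of $u$ and $\rho$ are at most $M$, and $\rho\ge1/M$.

(A3) On $\mathcal E=u(R_X)+[-1/M,1/M]$, the $C^{k+p}$ norm of $S$ is at most $M$, and each of $S$, $1-S$, $f$, $\nu$, $|\iota'|$ is at least $1/M$.

(A4) $T_1-T_0\ge1/M$ and $[T_0-1/M,T_1+1/M]\subset u(R_X)$.

We write $\delta=\delta_n$ and $\gamma=\gamma_n$, and take $w_0\le1/(4M^2)$. Positive constants $c,C$ never depend on $n$ or $w$. In the lemmas and in the proof of Theorem 3.2, all bounds are uniform over $\Theta(M)$.

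The coefficient $\alpha_1$ in (2.2) is bounded above and below. For $k=4$ this follows from $1/\alpha_1=\rho\int_0^1f(u+\rho ws)\,ds$. Hence the vectors $z(t|x)$ with $u+\rho t\in\mathcal E$ lie in a fixed compact subset of $\Omega$. Outside a neighborhood of this set, modify $I,B,\omega$ so that they are smooth on $\mathbb R^k$, constant outside a compact set, and satisfy $B,\omega\ge c$.

By (A3), $\Phi$ extends to $\mathbb R$ with $C^p$ norm at most a constant $M_1$. Let $\mathcal C$ be the ball of radius $M_1+1$. The vector fields

$$\mathcal F_\Psi(z)=\big(z_1,\dots,z_{k-1},B(z)\Psi(I(z))\big),\qquad \Psi\in\mathcal C,$$

have a common Lipschitz constant. With $\phi=\Psi-\Phi$ and $\mathbf e=(0,\dots,0,1)$, they satisfy

$$\mathcal F_\Psi(\check z)-\mathcal F_\Phi(z)=\{\mathcal F_\Psi(\check z)-\mathcal F_\Psi(z)\}+B(z)\phi(I(z))\,\mathbf e. \tag{A.1}$$

We now define $\Gamma_x$ and $q$. Fix $x\in R^T$, and put $z=z(\cdot|x)$ and $t_j=(T_j-u(x))/\rho(x)$. Given $\phi$, let $\dot z$ solve

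$$\dot z'=D\mathcal F_\Phi(z)\dot z+B(z)\phi(I(z))\,\mathbf e,\qquad \dot z(0)=0.$$

Linearization of (2.7) leads to

$$\dot t_j=-\frac{\nabla I(z(t_j))\cdot\dot z(t_j)}{\rho(x)\iota'(T_j)},\qquad \dot h_j=\dot z_0(t_j)+z_1(t_j)\dot t_j,$$

$$\dot Q(s)=\frac{(1-s)\dot h_0+s\dot h_1-\dot z_0(Q^T(s|x))}{z_1(Q^T(s|x))}.$$

By variation of constants, $\dot z(t)$ is the integral of $\phi$ against a kernel that is continuously differentiable between $\iota(u)$ and $\iota(u+\rho t)$ and zero elsewhere. Therefore

$$\int\dot Q\,dJ=\int\Gamma_x(y)\phi(y)\,dy \tag{A.2}$$

for a function $\Gamma_x$ of bounded variation supported on $\iota([T_0,T_1])$. This function is unchanged by admissible transformations of $H$, and so does not depend on $w$.

Let $H^*=H$ for $k=2,3$. For $k=4$, let $H^*$ be the admissible transform of $H$ with $H^*(0)=0$ and $H^{*\prime}(0)=-1$. Then $z^*(x)=[H^*(\cdot|x)](0)$ does not depend on $w$, and $z(0|x)=z^*(x)+O(w)$. Define

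$$\mu(A)=E\big[\omega(z^*(X))\,1\{\iota(u(X))\in A\}\big],$$

and let $q$ be the density of the absolutely continuous part of $\mu$.

Four lemmas prepare the upper bound. In Lemmas A.1, A.3 and A.4 we assume (A1)–(A4) and $N_2\to\infty$.

**Lemma A.1** $d_n:=\sup_x|\hat\zeta(x)-\bar z(x)|=O_P(\delta)$.

**Proof.** By (2.2), $\bar z$ has a bounded Hölder norm of order $\beta$, uniformly in $w$. Since $|H'|\le C$ and $k\ge2$, both $E(|\zeta|^2|X)$ and $|\zeta|$ are at most $Cc_ww^{3-2k}=Cn/N_1$.

Let $h\asymp\delta^{1/\beta}$ be the side of the cubes. Then $nh^d\ge N_1h^d\asymp\delta^{-2}\log N_1$, and there are $O(N_1)$ cubes. On each cube, use monomials in the rescaled coordinates and divide the normal equations by $nh^d$. By (A1) and Bernstein's inequality, with probability tending to one all Gram matrices have eigenvalues in $[c,C]$. The bias is then $O(h^\beta)$. A second application of Bernstein's inequality bounds the noise terms, simultaneously over the cubes, by

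$$O_P\Big\{\Big(\frac{\log N_1}{N_1h^d}\Big)^{1/2}+\frac{\log N_1}{N_1h^d}\Big\}=O_P(\delta).\qquad\square$$

The next lemma is an elementary case of the sampling inequalities of approximation theory; see Wendland and Rieger (2005).

**Lemma A.2** *Let $\phi$ be $p$ times continuously differentiable on an interval of length at least $3pr$. Suppose that every point of the interval is within $r$ of a point at which $|\phi|\le\eta$. Then, on that interval,*

$$\|\phi\|_\infty+r\|\phi'\|_\infty\le C_p\big(\eta+r^p\|\phi^{(p)}\|_\infty\big).$$

**Proof.** Any $y$ lies in a subinterval of length $3pr$. This contains $p$ points, at least $r$ apart, at which $|\phi|\le\eta$. At these points, the Taylor polynomial of degree $p-1$ around $y$ is bounded by $\eta+(3pr)^p\|\phi^{(p)}\|_\infty$. Lagrange's formula then bounds its value and its derivative at $y$. $\square$

Put $a_n=\delta+\gamma L^kb^{-d}$. We will use the inequalities

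$$(w+v/b)\,a_n\le C\delta,\qquad b^{d+1}a_n\le C(\delta+b\gamma),\qquad \gamma L^k\le C(\delta+\gamma). \tag{A.3}$$

To check them, note that for large $n$ the choice of $p$ gives

$$w\gamma=N_1^{-1/2}\le\delta^{1+d/(2\beta)}\le\delta b^{k+d}. \tag{A.4}$$

If $L=1$, then $v=w\le b$, and (A.3) follows directly from (A.4). If $L>1$, then $L\le2w/b$ and $v\le b$. In this case (A.4) gives $a_n\le C\delta$, and (A.3) follows again.

Let $\mathcal I=\{I(z(t|x)):x\in R_X,\ 0\le t\le w\}$. This is an interval of length at least $c$. We write $\|\cdot\|$ for the supremum norm on $\mathcal I$.

**Lemma A.3** *For small enough $w_0$, the functions $H_\Psi$ are well defined, and $\phi=\tilde\Phi-\Phi$ satisfies $\|\phi\|+b\|\phi'\|=O_P(a_n)$. Moreover, uniformly in $x$ and $0\le t\le w$,*

$$\big|[H_{\tilde\Phi}]-z\big|+\big|H_{\tilde\Phi}^{(k)}-H^{(k)}-B(z)\phi(I(z))\big|=O_P(\delta). \tag{A.5}$$

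**Proof.** For $\Psi\in\mathcal C$, the function $z_\Psi=[H_\Psi(\cdot|x)]$ is characterized by

$$z_\Psi(t)=\hat\zeta(x)+\int K_w(s)\int_s^t\mathcal F_\Psi(z_\Psi(r))\,dr\,ds.$$

For small $w_0$, the right side is a contraction on $C([0,w],\mathbb R^k)$ with constant at most $1/2$. The true $z$ satisfies the same equation with $\bar z$ and $\Phi$. Subtracting and using (A.1), with $\phi=\Psi-\Phi$, we get

$$|z_\Psi-z|+\big|H_\Psi^{(k)}-H^{(k)}-B(z)\phi(I(z))\big|\le C(d_n+w\|\phi\|). \tag{A.6}$$

Partial integration and a direct calculation give

$$E(\xi_{il}|X_i)=\int K_v(t-lv)H^{(k)}(t|X_i)\,dt,\qquad E(\xi_{il}^2|X_i)\le Cc_wv^{1-2k}=Cn\gamma^2L^{2k-1}. \tag{A.7}$$

Let $\eta_n=\max_{D,l}|\operatorname{ave}_{X_i\in D}\{\xi_{il}-E(\xi_{il}|X_i)\}|$. With probability tending to one, every cube $D$ contains at least $cnb^d$ observations. Summing the conditional variances over the $O(Lb^{-d})$ pairs $(D,l)$ shows that $\eta_n=O_P(\gamma L^kb^{-d})$.

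By (A.6), the criterion (2.5) at $\Phi$ is at most $\eta_n+Cd_n$. At $\tilde\Phi$ it is therefore at most $\eta_n+Cd_n+\delta$. Now take $\phi=\tilde\Phi-\Phi$ and apply (A.6) again. For all $D$ and $l$,

$$\Big|\operatorname{ave}_{X_i\in D}\int K_v(t-lv)\,B(z(t|X_i))\,\phi(I(z(t|X_i)))\,dt\Big|\le C\Lambda,$$

where $\Lambda=\eta_n+d_n+\delta+w\|\phi\|$.

The image of $D\times[lv,(l+1)v]$ under $I(z)$ is an interval of length at most $Cb$. Since $K\ge0$, $B\ge c$ and $\phi$ is continuous, this interval contains a point at which $|\phi|\le C\Lambda$. These intervals cover $\mathcal I$. Lemma A.2 and $b^p=\delta$ now give

$$\|\phi\|+b\|\phi'\|\le C(\eta_n+d_n+\delta+w\|\phi\|).$$

For small $w_0$ the last term is absorbed on the left. This proves the first bound, and (A.5) follows from (A.6) and (A.3). $\square$

Let $\mathcal X$ be the $\sigma$-field generated by the first subsample and all covariates. Put $\psi_0=\psi-E(\psi|\mathcal X)$.

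**Lemma A.4** *Uniformly on $\hat{\mathcal I}$,*

$$\tilde\Phi+\psi=\Phi+\psi_0+O_P(\delta+b\gamma). \tag{A.8}$$

*Both $\|\psi_0\|_-$ and $\|\hat\Phi-\Phi\|_-$ are $O_P(\delta+\gamma)$.*

**Proof.** We first show that

$$P(u(X)\in A)\ge c|A|\quad\text{for intervals }A\subset\big[T_0-\tfrac1{2M},\,T_1+\tfrac1{2M}\big]. \tag{A.9}$$

By (A2) and (A4), $R_X$ contains cubes $D_0$ and $D_0+\mathbf h$ of side $c$, such that $u$ lies below the displayed interval on the first and above it on the second. For $x\in D_0$, the Lipschitz function $s\mapsto u(x+s\mathbf h)$, $0\le s\le1$, spends a time at least $c|A|$ in $A$. Integration over $x$ and (A1) give (A.9).

By (A.5), $I(\tilde z(x))=\iota(u(x))+O_P(\delta)$ uniformly in $x$. With probability tending to one, $\hat{\mathcal I}$ is thus contained in the image under $\iota$ of the interval in (A.9). Also $\delta=o(b^{d+2})$, so $I(\tilde z(x))$ belongs to a bin whenever $\iota(u(x))$ belongs to its middle half. There are $O(1/\delta)$ bins, and $nb^{d+2}\ge1/\delta$. By Bernstein's inequality, with probability tending to one every bin contains at least $cnb^{d+2}$ observations of the second subsample.

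Let $\phi=\tilde\Phi-\Phi$, and let $y$ lie in the same bin as $I(\tilde z_i)$. By (A.5) and (A.7),

$$\begin{aligned}\frac{E\{r_{i0}(\tilde\Phi)|\mathcal X\}}{B(\tilde z_i)}&=-\int K_v(t)\frac{B(z(t|X_i))}{B(\tilde z_i)}\,\phi(I(z(t|X_i)))\,dt+O_P(\delta)\\&=-\phi(y)+O_P\big\{\delta+v\|\phi\|+(v+b^{d+2})\|\phi'\|\big\},\end{aligned}$$

uniformly in $i$ and $y$. Here we also used that $\phi$ and $\phi'$ are bounded. Lemma A.3 and (A.3) give (A.8).

Given $\mathcal X$, the integrals of $\psi_0$ over the bins are independent and centered. By (A.7), each has variance at most $Cb^{d+2}\gamma^2L^{2k-1}$. Kolmogorov's maximal inequality and (A.3) give $\|\psi_0\|_-=O_P(\gamma L^k)=O_P(\delta+\gamma)$. Finally, since $\Phi\in\mathcal C$,

$$\|\hat\Phi-\Phi\|_-\le2\|\tilde\Phi+\psi-\Phi\|_-+\delta=O_P(\delta+\gamma).\qquad\square$$

**Proof of Theorem 3.1.** Define the increasing affine map $\ell_x$ by $\ell_x(u(x)+\rho(x)t)=\tilde u(x)+\tilde\rho(x)t$. It is continuous in $x$. Equality of the observed laws gives admissible pairs with

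$$\tilde S\circ\ell_x=\alpha_{1x}S+\alpha_{0x}\quad\text{on }W_x. \tag{A.10}$$

Suppose that $x^{(j)}\to x$ and that $g_j=\ell_x^{-1}\circ\ell_{x^{(j)}}$ is never the identity. Write $g_j(e)=e+s_j(c_{0j}+c_{1j}e)$, where $0<s_j\to0$ and $(c_{0j},c_{1j})$ is a unit vector. Along a subsequence, these vectors converge to some $(c_0,c_1)$.

Let $A\subset W_x$ be a compact interval. For large $j$ we have $A\subset W_{x^{(j)}}$ and $g_j(A)\subset W_x$. Applying (A.10) at $x$ and at $x^{(j)}$ shows that $(S\circ g_j-S)/s_j$ agrees on $A$ with an element of $\mathcal V_k$.

A change of variables in the test function shows that these quotients converge to $(c_0+c_1e)S'$ in the sense of distributions. A finite-dimensional space of distributions is closed, so (3.1) holds in the interior of $A$. The function $S$ is not constant on $W_x$, since $W_x$ is not degenerate. Hence, for all large $A$, the element $G\in\mathcal V_k$ is unique and does not depend on $A$. Thus $W_x$ is degenerate, which is a contradiction.

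It follows that $\ell_x$ is locally constant, and hence constant. Nearby windows share an interval on which $S$ is not constant, so the pair in (A.10) is constant too. If the windows cover probability one in both models, taking limits at the ends of $U$ gives $\alpha_1=1$ and $\alpha_0=0$. $\square$

**Proof of Theorem 3.2.** Let $\phi=\hat\Phi-\Phi$ and $x\in R^T$. Put $z=z(\cdot|x)$, $\hat z=[\hat H(\cdot|x)]$ and $y(t)=\iota(u(x)+\rho(x)t)$. Consider the time interval on which $y(t)\in\hat{\mathcal I}$. There $|y'|\ge c$, and $B(z)/y'$ is bounded and has a bounded derivative. Partial integration gives

$$\Big|\int_0^tB(z(s))\,\phi(y(s))\,ds\Big|\le C\|\phi\|_-.$$

By (A.1), Gronwall's inequality and Lemmas A.3 and A.4,

$$|\hat z(t)-z(t)|\le C\big\{|\tilde z(x)-z(0|x)|+\|\phi\|_-\big\}=O_P(\delta+\gamma), \tag{A.11}$$

uniformly in $x\in R^T$ and over this time interval.

At the ends of the interval, $y$ is at distance $\tau$ from $\hat{\mathcal I}_0$. With probability tending to one, the interval therefore contains the one used in Step 4. Since $y$ is monotone, $I(\hat z)$ lies on opposite sides of $\hat{\mathcal I}_0$ at the two ends of the latter. Hence the roots in (2.7) exist.

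Because $|y'|\ge c$ and $I(\tilde z(x_j))=\iota(T_j)+O_P(\delta)$, (A.11) gives $\hat t_j-t_j=O_P(\delta+\gamma)$. The true quantiles satisfy

$$H(Q^T(s|x))=(1-s)H(t_0)+sH(t_1),$$

and $|H'|\ge c$. Thus $\hat Q(s|x)-Q^T(s|x)=O_P(\delta+\gamma)$ uniformly in $s$ and $x$. Integration with respect to $J$ completes the proof. $\square$

**Proof of Theorem 3.3.** We use two standard bounds (Tsybakov, 2009, Theorems 2.2 and 2.5).

* If two laws have Kullback–Leibler divergence at most $C$, every test between them has maximal error probability at least $\exp(-C)/4$.
* Suppose that $R\ge2$ alternatives each have divergence at most $(\log R)/10$ from a null model, and that all $R+1$ parameters are at least $2s$ apart. Then the minimax probability of an error of at least $s$ exceeds a positive absolute constant.

Fix a model in $\Theta(M)$, and keep $f_X$ fixed throughout. In the lower bounds we use the unmodified $I,V,B$. Write $m^T=(\bar e-u)/\rho$, where $\bar e$ is the $J$-functional of $\varepsilon$ given $T_0\le\varepsilon\le T_1$.

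Suppose that a model in $\Theta(2M)$ satisfies, at some $x$, $\tilde H^*(0)=H^*(0)$ and $|\tilde H^{*\prime}-H^{*\prime}|\le r$ on $[0,w]$. Then the $\chi^2$ divergence between the two laws of $Z$ given $X=x$, and hence the Kullback–Leibler divergence, is at most

$$Cr^2N/n. \tag{A.12}$$

Indeed, for $k=2,3$ the continuous part contributes $O(wr^2)$, the atom at $w$ contributes $O(w^2r^2)$, and the masses at $0$ agree. For $k=4$ the ratio of the two densities is $1+O(r)$.

We also need the following fact: two points of $\Omega$ with equal values of $I$ and $V$ differ by an admissible transformation $z\mapsto\alpha_1z+(\alpha_0,0,\dots,0)$. This is immediate for $k=2,3$. For $k=4$, it follows from $y_1=IV$ and $y_2=(y_1^4-V^4)/(2V^2)$.

*The term $\gamma$.* Let $\chi\ge0$ be smooth, with compact support in $(T_0,T_1)$. Choose it to be positive at the $s$-quantile of the truncated error law, for a set of $s$ of positive $J$-measure. For small $\eta>0$, put $\tilde S=S+\eta\chi$ and

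$$\tilde u=\tilde\iota^{-1}(\iota(u)),\qquad \tilde\rho=\rho\,\nu(u)/\tilde\nu(\tilde u).$$

The map $(u,\rho)\mapsto(\tilde u,\tilde\rho)$ is within $O(\eta)$ of the identity, and tends to it in $C^p$. Hence the new model belongs to $\Theta(2M)$ for small $\eta$. It does not depend on $w$.

By (2.3) and the fact above, $\tilde H^*$ and $H^*$ have the same derivatives of orders $0,\dots,k-1$ at $t=0$, for every $x$. Their derivatives of order $k$ differ by $O(\eta)$. Thus (A.12) applies with $r=C\eta w^{k-1}$, and the divergence between the two samples is at most $C\eta^2N_2$.

At $x_0$ and $x_1$, the values of $u$ and $\rho$ are unchanged. No quantile of the truncated error law decreases, and on a set of positive $J$-measure the quantiles increase by at least $c\eta$. Hence $\tilde m^T(x_0)-m^T(x_0)\ge c\eta$.

Taking $\eta=\gamma$ gives the lower bound $c\gamma$. Taking $\eta$ fixed, along a subsequence on which $N_2$ is bounded, proves (ii).

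*The term $\delta$.* Now keep $S$ fixed, and consider the perturbation

$$(u,\rho)\mapsto\begin{cases}(u,\ \rho+s),&k=2,\\ \big(u+s,\ \rho\lambda(u)/\lambda(u+s)\big),&k=3,4.\end{cases}$$

For $k=3,4$ we use it only where $\lambda(u)$ is bounded away from zero. It preserves the derivatives of $H^*$ of orders $0,\dots,k-2$ at zero. Hence (A.12) applies with $r=C|s|w^{k-2}$.

The derivative of $m^T$ with respect to $s$ is nonzero when $u=e^*$, for a suitable $e^*\in(T_0,T_1)$. For $k=2$, any $e^*\ne\bar e$ will do. For $k=3,4$, we need $\lambda(e)\ne0$ and $\{(\bar e-e)\lambda(e)\}'\ne0$ at $e=e^*$. The function $\lambda$ has at most one zero, since for $k=4$ the function $\iota=\lambda/\nu$ is strictly monotone. If no such $e^*$ existed, $\lambda'/\lambda^2$ would be constant on an interval on which $\lambda\ne0$. Then $\iota$ would be constant there, contrary to (A3).

Choose a fixed cube in $R_X$ on which $u$ is close to $e^*$. In it, place $R\asymp h^{-d}$ disjoint smooth bumps of width $h=\delta^{1/\beta}$ and height $\eta\delta$, where $\eta$ is a small constant. Use each bump in turn as $s(x)$.

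The resulting models belong to $\Theta(2M)$. The cube lies in $R^T$ for each of them, and their functions $m^T$ differ on it by at least $c\eta\delta$, from each other and from the original. Each divergence from the original model is at most

$$C\eta^2\delta^2h^dN_1=C\eta^2\log N_1,$$

whereas $\log R\ge c\log N_1$. For small $\eta$ we obtain the lower bound $c\delta$. Together with the first part, this proves (i). $\square$

**Proof of Theorem 3.4.** By (A.4) and $\delta=o(\gamma)$, we have $w=o(b)$. Hence $L=1$ for large $n$, and

$$\operatorname{Var}(\xi_{i0}|X_i)=n\gamma^2\kappa_k\,|z_1^*(X_i)|\,\{1+O(w)\}.$$

On a bin $A$, the conditional variance of $\psi_0$ is therefore

$$\{1+o_P(1)\}\,n\gamma^2\kappa_k\Big/\sum_{I(\tilde z_i)\in A}\omega(\tilde z_i),$$

uniformly over the bins.

Apply Bernstein's inequality as in Lemma A.4. Up to a uniform factor $1+o_P(1)$, the denominator lies between $(1-\pi)n\mu(A^-)$ and $(1-\pi)n\mu(A^+)$, where $A^\mp$ is $A$ shrunk or enlarged by $o(|A|)$. Let $A$ be the bin containing $y$. By Lebesgue's differentiation theorem, $\mu(A^\pm)/|A|\to q(y)$ for almost every $y$. By (A.9) these ratios are bounded below, so dominated convergence applies to their reciprocals.

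Extend $\psi_0$ by zero, and put $\mathbb W_n(y)=\gamma^{-1}\int_{-\infty}^y\psi_0$. Its conditional variance converges uniformly, in probability, to the integral of $\kappa_k/\{(1-\pi)q\}$ over the part below $y$ of the limit of $\hat{\mathcal I}$. Each observation contributes $O(N^{-1/2})$ to $\mathbb W_n$. The fourth moments of the increments over the bins therefore sum to $O(b^{d+2}+N^{-1})\to0$. This is Lyapunov's condition. By the invariance principle for independent triangular arrays (Prokhorov, 1956), $\mathbb W_n$ converges weakly, in the uniform norm, to a Brownian motion with that variance function.

Let $\mathbb W_n^a$ be a mollification of $\mathbb W_n$ at a fixed scale $a$. Then $\Psi=\Phi+\gamma(\mathbb W_n^a)'$ belongs to $\mathcal C$ with probability tending to one, and

$$\|\Psi-\Phi-\psi_0\|_-\le2\gamma\|\mathbb W_n^a-\mathbb W_n\|_\infty.$$

Use (A.8) and the definition of $\hat\Phi$, and let $a\to0$. With $\phi=\hat\Phi-\Phi$, this gives

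$$\|\phi-\psi_0\|_-=o_P(\gamma). \tag{A.13}$$

Every subinterval of $\hat{\mathcal I}$ of length $r$ contains a point at which $|\phi|\le\|\phi\|_-/r$. Lemma A.2 with $r=\gamma^{1/(p+1)}$ shows that the $C^1$ norm of $\phi$ on $\hat{\mathcal I}$ is $O_P(\gamma^{(p-1)/(p+1)})=o_P(\gamma^{1/2})$.

Taylor expansion of the vector field and Gronwall's inequality now give $\hat z-z=\dot z+o_P(\gamma)$ on the time interval of Step 4. On the same interval, $(\hat z-z)'=o_P(\gamma^{1/2})$. Expanding (2.7), and using (A.2), (A.13) and the bounded variation of $\Gamma_x$, we obtain

$$\hat m^T(x)-m^T(x)=\int\Gamma_x\phi+o_P(\gamma)=\gamma\int\Gamma_x\,d\mathbb W_n+o_P(\gamma).$$

This proves the normal limit.

For the lower bound, let $\phi$ now be any smooth function with compact support. Let $S_\eta$ solve (2.4) on $\mathcal E$, with $\Phi+\eta\phi$ in place of $\Phi$ and with $[S_\eta](T_0)=[S](T_0)$. For small $\eta$, extend it to a survival function by rescaling the two tails of $S$.

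Let $P$ be the polynomial of degree $k$ such that $P(0)=0$, $P^{(k)}=1$, and $P'$ is proportional to $K^{(k-1)}$ on $(0,1)$. Then $\int_0^1P'=0$. Partial integration in $\int KP^{(k)}=1$ gives $\int_0^1P'^2=1/\kappa_k$. Define the following functions of the covariate:

$$g=B(z^*)\phi(I(z^*)),\qquad z_\eta=z^*+\eta g\,\big(w^{k-j}P^{(j)}(0)\big)_{0\le j<k},$$

$$u_\eta=\iota_\eta^{-1}(I(z_\eta)),\qquad \rho_\eta=V(z_\eta)/\nu_\eta(u_\eta).$$

As in the preceding proof, these models belong to $\Theta(2M)$ for small $\eta$, and they are within $O(|\eta|)$ of the given model.

Let $G_\eta$ solve the perturbed equation with initial value $z_\eta$. By the fact used in the preceding proof and uniqueness of solutions, $G_\eta$ is an admissible transform of $S_\eta(u_\eta+\rho_\eta t)$. Moreover $G_\eta(0)=H^*(0)$. Hence $G_\eta$ is the function $H$ of the new model for $k=2,3$, and an admissible transform of it for $k=4$.

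On $[0,w]$ we have $\partial_\eta[G_\eta]=O(w)$, and so $\partial_\eta G_\eta^{(k)}=g+O(w+|\eta|)$. Fix $r>0$. Uniformly for $|\eta|\le r\gamma$, it follows that

$$\partial_\eta G_\eta'(t)=w^{k-1}\{gP'(t/w)+o(1)\}.$$

The Fisher information for $\eta$ in the whole sample is consequently

$$N_2\Big\{\kappa_k^{-1}\int\phi^2\,d\mu+o(1)\Big\}.$$

The atom at $w$ for $k=2,3$, and the normalizing constant for $k=4$, contribute only to the remainder. Since $\partial_\eta z_\eta=O(w)$, (A.2) also gives $\partial_\eta m_\eta^T(x)=\int\Gamma_x\phi+o(1)$.

We apply the van Trees inequality (Gill and Levit, 1995). It bounds the Bayes quadratic risk below by the squared prior mean of this derivative, divided by the sum of the mean Fisher information and the information of the prior. Take a smooth prior that vanishes at $\pm r\gamma$ and has information $C/(r\gamma)^2$. Letting $n\to\infty$ and then $r\to\infty$ gives the lower bound

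$$\kappa_k\Big(\int\Gamma_x\phi\Big)^2\Big/\int\phi^2\,d\mu.$$

Finally, let $\phi$ approximate, in $L^2(\mu+dy)$, the function $\Gamma_x/q$ set to zero on a Lebesgue null set carrying the singular part of $\mu$. The bound then tends to $s^2(x)$. $\square$
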